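\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\err}{err}

\title{Instance-optimal private correlation and regression in polynomial time, via sensitivity to added data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-ary sensitivity of a statistic is the largest change that $k$ further observations from a feasible region can cause. It limits the accuracy of every differentially private algorithm. We show that for the Pearson correlation and the other standard statistics of least squares, this limit can be reached in polynomial time. For a fixed number of variables of interest, any number of controls and a convex feasible region, one $\eps$-differentially private release estimates the partial correlations, regression coefficients, standard errors and test statistics of those variables. With probability $1-\eta$, each estimate has error at most a constant times its own $k$-ary sensitivity, where $k=O(\eps^{-1}\log(N/\eta))$ and $N$ bounds the sample size. This holds on every dataset of full rank. There is no additive error, and neither $k$ nor the constant depends on the number of controls or the conditioning of the data. For $\eta\le 1/N$ and $N$ above a constant, the error is within a constant factor of the local minimax error of all private algorithms, efficient or not. The algorithm never computes the sensitivity, which we show is NP-hard to approximate within any constant factor.
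\end{abstract}

\section{Introduction}
\label{sec:intro}

Many empirical studies end in a single number: the Pearson correlation coefficient (PCC) of two variables, or the slope of one on the other, after adjustment for a list of controls. Harary \cite{harary} asked how far such a number can be moved by new observations from a known feasible region. He solved the problem for the PCC and one new point in a rectangle, and he defined the $k$-ary sensitivity $\Delta_k$ for $k$ new points. He named differential privacy as an application, and regression coefficients, higher dimensions and more general regions as open directions.

One half of the link with privacy is immediate. An $\eps$-private algorithm cannot reliably detect the arrival of about $1/\eps$ points, so it cannot resolve the change they cause. This paper concerns the converse. Can an efficient private algorithm be as accurate as $\Delta_k$ permits, on every dataset?

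If running time is ignored, the inverse sensitivity mechanism studied by Asi and Duchi \cite{ad} gives a guarantee of this kind. Its error is bounded by a discretization term plus the largest change caused by altering a logarithmic multiple of $1/\eps$ records. It requires the least number of alterations that move the statistic to a given value. For regression with $n$ points in dimension $d$, a closely related deletion problem has no $n^{o(d)}$ algorithm under the exponential time hypothesis \cite{mr}. Smooth sensitivity \cite{nrs} and Propose-Test-Release \cite{dl} also need control of all nearby datasets. Mechanisms that inspect only subsets of the data \cite{fdy,lrss} need no feasible region, but take superpolynomial time in general.

The known efficient methods come with conditions. Asi, Duchi and Talwar \cite{adt} release one parameter of a generalized linear model with $(\eps,\delta)$-privacy and asymptotically instance-optimal error, once they have privately certified that the smallest eigenvalue of the Hessian is large. Brown et al.\ \cite{issp} treat least squares when all leverages and residuals are small. Brown, Linder, Majid and Singhal \cite{blms} estimate one coefficient from random data, with a trade-off between sample size and running time. Takakura \cite{takakura} obtains the sharp asymptotic constants for a mean, variance or covariance without controls. To our knowledge, no polynomial-time algorithm was known to be instance optimal on all datasets for even one coefficient of a multiple regression.

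We give such an algorithm. Let $S(D)$ be the $m\times m$ scatter matrix of the variables of interest after $d$ controls are regressed out, with $m$ fixed and $d$ arbitrary. The algorithm is $\eps$-private and returns a matrix $\hat S$. With probability $1-\eta$,
\begin{equation}
\label{eq:intro}
 |f(\hat S)-f(S(D))|\le C\,\Delta_k f(D,\F),\qquad k=O\!\left(\frac{\log(N/\eta)}{\eps}\right),
\end{equation}
simultaneously for all $f$ in a class that contains the PCC, partial correlations, regression coefficients, standard errors, and $t$- and $F$-statistics (Theorem~\ref{thm:main}). The constants do not depend on $d$, on the dataset $D$ or on the convex feasible region $\F$. For $\eta\le1/N$ this matches the lower bound up to a constant factor (Corollary~\ref{cor:opt}). Only additions enter \eqref{eq:intro}, so the bound can be smaller than that of the inverse sensitivity mechanism by a factor nearly linear in the sample size. The natural route to such a result, which is to compute the sensitivity and add noise at that scale, is closed: $\Delta_k$ is NP-hard to approximate (Proposition~\ref{prop:hard}).

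The proof has three steps. First, we pad each residual sum of squares with $j$ worst-case residuals. The padded sums are convex programs, and they interleave on neighboring datasets. Second, we show that $2m$ feasible points, suitably repeated, dominate every addition of $j$ points in the Loewner order. This lets the exponential mechanism find a matrix that lies between two actual augmentations of $D$. Third, we show that any such matrix is the scatter matrix of $D$ together with $O(m^2)$ feasible points taken with signed real multiplicities. Polynomial extrapolation from nonnegative integer multiplicities then gives \eqref{eq:intro}.

Several ingredients are borrowed. Interleaved sequences for monotone statistics come from Fang, Dong and Yi \cite{fdy} and are developed in \cite{lrss,blms}; there they are built by removing points. Reaching a coefficient through minimized losses appears in \cite{blms}. Our second step uses the Kiefer--Wolfowitz condition for optimal designs \cite{kw}, and it merges points of equal sign as Koh, Steinhardt and Liang \cite{ksl} do for poisoning attacks.

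Section~\ref{sec:prereq} fixes notation and states the results we quote. Section~\ref{sec:res} develops the theory of $k$-ary sensitivity. Section~\ref{sec:algo} gives the algorithm and proves its privacy, accuracy and running time. Section~\ref{sec:exp} works out two examples, Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:conc} concludes.

\section{Prerequisites}
\label{sec:prereq}

\begin{table}[ht]
\centering
\caption{Key notation}
\label{tab:not}
\begin{tabular}{@{}cl@{}}
\toprule
Symbol & Description\\ \midrule
\multicolumn{2}{c}{\textbf{Data}}\\
$m,\ d$ & Numbers of targets (fixed) and controls (arbitrary)\\
$\F\subset\R^{m+d}$ & Feasible region\\
$D\cup j\cdot A$ & $D$ together with $j$ copies of the multiset $A$\\
$M(D),\ S(D)$ & Gram matrix, partial scatter matrix\\ \midrule
\multicolumn{2}{c}{\textbf{Sensitivity}}\\
$\|u\|_\F$ & $\max_{w\in\F}|u^\top w|$\\
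$g_j(D;\theta)$ & Residual sum of squares with padding $j$\\
$\Delta_kf(D,\F)$ & $k$-ary sensitivity of $f$\\ \midrule
\multicolumn{2}{c}{\textbf{Privacy}}\\
$\eps,\ \eta$ & Privacy parameter, failure probability\\
$N$ & Public upper bound on $|D|$\\
\bottomrule
\end{tabular}
\end{table}

An observation is a vector $w=(x,z)$ of \emph{targets} $x\in\R^m$ and \emph{controls} $z\in\R^d$ (Table~\ref{tab:not}). The feasible region $\F$ is a public compact convex set whose linear span is $\R^{m+d}$. An intercept is a control that equals $1$ throughout $\F$. A dataset $D$ is a finite multiset in $\F$, with Gram matrix $M(D)=\sum_{w\in D}ww^\top$. It has \emph{full rank} if $M(D)$ is positive definite. We write $\preceq$ for the Loewner order, $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm.

\begin{definition}
For a positive definite matrix $M$ with target and control blocks, put
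\begin{equation}
 S(M):=M_{xx}-M_{xz}M_{zz}^{-1}M_{zx},\qquad Z(M):=\begin{pmatrix}I_m\\-M_{zz}^{-1}M_{zx}\end{pmatrix}.
\end{equation}
The partial scatter matrix of a dataset of full rank is $S(D):=S(M(D))$.
\end{definition}

The following facts about Schur complements are standard.

\begin{proposition}
\label{prop:schur}
Let $M$ be positive definite and $\theta\in\R^m$.
\begin{enumerate}
\item[(i)] The minimum of $u^\top Mu$ over $u=(\theta,\gamma)$, $\gamma\in\R^d$, is $\theta^\top S(M)\theta$, and it is attained at $u=Z(M)\theta$. In particular, $M\preceq M'$ implies $S(M)\preceq S(M')$.
\item[(ii)] A vector $u=(\theta,\gamma)$ equals $Z(M)\theta$ if and only if the control block of $Mu$ vanishes. In that case $Mu=(S(M)\theta,0)$.
\item[(iii)] $S(M)^{-1}$ is the target block of $M^{-1}$.
\end{enumerate}
\end{proposition}

\begin{definition}
\label{def:regular}
Let $\ell\ge1$ be an integer. A regular statistic of degree $\ell$ is a continuous real function $f$ on positive definite $m\times m$ matrices such that $f^2=P/\Pi$, where $P$ is any polynomial in the entries, $\Pi$ is a possibly empty product of principal minors, and both have degree at most $\ell$. We write $f(D)$ for $f(S(D))$.
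\end{definition}

For $m=2$, the entries of $S$ are regular of degree $2$, and so are
\begin{equation}
 r=\frac{S_{12}}{\sqrt{S_{11}S_{22}}},\qquad \beta=\frac{S_{12}}{S_{11}},\qquad \frac{\sqrt{\det S}}{S_{11}},\qquad \frac{S_{12}}{\sqrt{\det S}}.
\end{equation}
Here $r$ is the partial correlation, and $\beta$ is the coefficient of $x_1$ in the regression of $x_2$ on $x_1$ and $z$. The last two are its standard error and $t$-statistic without the factor for degrees of freedom. For larger $m$, the partial coefficient of determination and the $F$-ratio for $m-1$ coefficients are regular of degree $2m$. The setting of \cite{harary} is $m=2$, $d=1$ and $\F=[\ell_x,u_x]\times[\ell_y,u_y]\times\{1\}$, where $r$ is the ordinary PCC.

\begin{definition}[after \cite{harary}]
The $k$-ary sensitivity of $f$ at a dataset $D$ of full rank is
\begin{equation}
 \Delta_kf(D,\F):=\max_{|A|\le k}|f(D\cup A)-f(D)|,
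\end{equation}
where $A$ ranges over multisets in $\F$.
\end{definition}

\begin{definition}[\cite{dmns}]
Two datasets are neighbors if they differ by adding, removing or replacing one point. A randomized algorithm $\mathcal A$ is $\eps$-private if $\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

Throughout, $0<\eps\le1$, $0<\eta\le1/4$, and $N\ge\max\{2,1/\eps\}$ is an integer. Let $\err(\mathcal A,D)$ be the least $t$ with $\Pr[|\mathcal A(D)-f(D)|>t]\le\eta$. Our benchmark is the high-probability form of the local minimax risk of \cite{ad}:
\begin{equation}
 \mathcal E_f(D):=\sup_{D'}\ \inf_{\mathcal A}\ \max\{\err(\mathcal A,D),\err(\mathcal A,D')\}.
\end{equation}
Here $D'$ ranges over datasets of full rank and $\mathcal A$ over $\eps$-private algorithms. The competitor may thus be tailored to $f$, $D$ and $D'$, and its running time is unlimited. The usual group privacy argument bounds its error from below.

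\begin{proposition}
\label{prop:lower}
For $k_0:=\lfloor\eps^{-1}\ln(1/(2\eta))\rfloor$, we have $\mathcal E_f(D)\ge\frac12\Delta_{k_0}f(D,\F)$.
\end{proposition}

\begin{proof}
Let $D'=D\cup A$ attain $\Delta_{k_0}f$, and suppose that $\mathcal A$ has error at most $t$ on both datasets. By privacy, $\Pr[|\mathcal A(D)-f(D')|>t]\le e^{\eps k_0}\eta\le1/2$. With positive probability, $\mathcal A(D)$ is therefore within $t$ of both $f(D)$ and $f(D')$. Hence $|f(D)-f(D')|\le2t$.
\end{proof}

For statements about running time, we assume that the data and $\eps$ are rational and that $\F$ is \emph{tractable}. This means that $\|u\|_\F:=\max_{w\in\F}|u^\top w|$ can be evaluated to any number of bits in polynomial time, and that $2^{-s}|u|\le\|u\|_\F\le2^s|u|$ for a known $s$ that is polynomial in the input length. Rational polytopes and their projections, rational ellipsoids, and products of these are tractable. We use two consequences of the ellipsoid method \cite[Chapter 4]{gls}. A convex function with an evaluation oracle can be minimized over a given ball, to any additive accuracy, in polynomial time. A norm on $\R^m$ with such an oracle and such bounds can be approximated by a Euclidean norm in polynomial time, within a factor that depends only on $m$.

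We quote two further theorems.

\begin{theorem}[Kakutani \cite{kakutani}]
\label{thm:kak}
Let $\mathcal N$ be a nonempty compact convex set in a Euclidean space. If $\Phi$ assigns to each point of $\mathcal N$ a nonempty convex subset of $\mathcal N$ and has closed graph, then $B\in\Phi(B)$ for some $B$.
\end{theorem}

\begin{theorem}[Brieden \cite{brieden}]
\label{thm:brieden}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\max_{\xi\in X}|\xi|$ within a constant factor for polytopes $X$ given by rational linear inequalities.
\end{theorem}

\section{\texorpdfstring{$k$}{k}-ary sensitivity}
\label{sec:res}

Correlations and slopes can move either way when a point is added, but residual sums of squares can only grow. We begin with a computable bound on their growth.

\begin{definition}
For any dataset $D$, integer $j\ge0$ and $\theta\in\R^m$, the padded residual sum of squares is
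\begin{equation}
\label{eq:g}
 g_j(D;\theta):=\min_{u=(\theta,\gamma)}\left\{u^\top M(D)u+j\|u\|_\F^2\right\}.
\end{equation}
We also put $\nu(\theta):=\min_\gamma\|(\theta,\gamma)\|_\F$, which is a norm on $\R^m$ that depends only on $\F$.
\end{definition}

We omit $D$ when it is clear. For a symmetric matrix $Q$, the notation $g_j\le Q$ means that $g_j(\theta)\le\theta^\top Q\theta$ for all $\theta$, and similarly for $Q\le g_j$.

\begin{proposition}
\label{prop:ladder}
The function $\sqrt{g_j}$ is a seminorm on $\R^m$. Moreover:
\begin{enumerate}
\item[(i)] $g_{j+1}\ge g_j+\nu^2$ and $g_j\le(|D|+j)\nu^2$.
\item[(ii)] If $D$ has full rank and $|A|\le j$, then $S(D\cup A)\le g_j$.
\item[(iii)] If $D$ and $D'$ are neighbors, then $g_j(D';\theta)\le g_{j+1}(D;\theta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The square root of the objective in \eqref{eq:g} is a seminorm in $u$, and minimizing over $\gamma$ leaves a seminorm in $\theta$. The first inequality in (i) holds because the minimum of a sum is at least the sum of the minima. The other claims follow because every feasible point $w$ contributes $(u^\top w)^2\in[0,\|u\|_\F^2]$ to $u^\top Mu$.
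\end{proof}

The points that most increase $\theta^\top S\theta$ depend on $\theta$, and $g_j$ is usually not a quadratic form. Nevertheless, one small configuration serves for all $\theta$ at once, whatever the number of controls.

\begin{lemma}
\label{lem:dom}
For every dataset $D$ of full rank and every integer $J\ge1$, there is a multiset $A$ of $2m$ feasible points such that
\begin{equation}
 g_J\le S(D\cup mJ\cdot A)\le g_{2m^2J}.
\end{equation}
\end{lemma}

\begin{proof}
The second inequality holds for any such $A$ by Proposition~\ref{prop:ladder}(ii). For the first, we find a weighted configuration and then compress it. Write $M=M(D)$ and
\[
 \mathcal N:=mJ\,\conv\{ww^\top:w\in\F\}.
\]
For $B\in\mathcal N$, let $\Phi(B)$ be the set of $B'\in\mathcal N$ that maximize $\det(Z^\top B'Z)$, where $Z=Z(M+B)$. This set is nonempty. It is convex because $\det^{1/m}$ is concave on positive semidefinite matrices. The graph of $\Phi$ is closed because $Z(M+B)$ is continuous in $B$. By Theorem~\ref{thm:kak}, we may fix $B\in\Phi(B)$. Put $Z=Z(M+B)$ and $E=Z^\top BZ$. Since $\F$ spans the space, $\mathcal N$ contains a positive definite matrix, so $\det E>0$.

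For $w\in\F$, the derivative of $B'\mapsto\ln\det(Z^\top B'Z)$ at $B$ in the direction $mJww^\top-B$ is nonpositive. This reads $mJ\,w^\top ZE^{-1}Z^\top w\le m$. The Cauchy--Schwarz inequality then gives $J(w^\top Z\theta)^2\le\theta^\top E\theta$ for all $w\in\F$ and all $\theta$. Taking $u=Z\theta$ in \eqref{eq:g}, we obtain
\begin{equation}
\label{eq:frac}
 g_J(\theta)\le\theta^\top Z^\top MZ\theta+\theta^\top E\theta=\theta^\top S(M+B)\theta.
\end{equation}

Now let $u_1,\dots,u_m$ be the columns of $ZE^{-1/2}$, so that $u_a^\top Bu_a=1$. Put $q_a=Bu_a$ and
\[
 \tilde B:=\sum_{a=1}^mq_aq_a^\top=BZE^{-1}Z^\top B.
\]
Then $\tilde BZ=BZ$, so $S(M+\tilde B)=S(M+B)$ by Proposition~\ref{prop:schur}(ii).

Write $B=\sum_i\mu_iw_iw_i^\top$ with $w_i\in\F$, $\mu_i\ge0$ and $\sum_i\mu_i=mJ$. In the sum $q_a=\sum_i\mu_i(u_a^\top w_i)w_i$, collect the positive and the negative coefficients separately. Because $\F$ is convex, this gives $q_a=c_a^+p_a^+-c_a^-p_a^-$ with $p_a^\pm\in\F$, $c_a^\pm\ge0$ and
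\[
 c_a^++c_a^-=\sum_i\mu_i|u_a^\top w_i|\le\sqrt{mJ\,u_a^\top Bu_a}=\sqrt{mJ}.
\]
For every vector $v$, it follows that $(v^\top q_a)^2\le mJ\,[(v^\top p_a^+)^2+(v^\top p_a^-)^2]$. Let $A$ consist of the $2m$ points $p_a^\pm$. Then $\tilde B\preceq mJ\,M(A)$, so $S(M+B)\preceq S(D\cup mJ\cdot A)$. With \eqref{eq:frac}, this proves the lemma.
\end{proof}

Our algorithm will return a matrix of the following kind.

\begin{definition}
Let $D$ have full rank, and let $1\le h<H$ be integers. A symmetric matrix $Q$ is $(h,H)$-bracketed at $D$ if there is a multiset $A$ of $2m$ feasible points with
\begin{equation}
 S(D\cup h\cdot A)\preceq Q\preceq S(D\cup H\cdot A).
\end{equation}
\end{definition}

A bracket controls monotone statistics directly. The next two lemmas show that it controls all regular statistics.

\begin{lemma}
\label{lem:lift}
Let $Q$ be $(h,H)$-bracketed at $D$, and let $V$ be the matrix whose columns are the points of $A$. Then $Q=S(M(D)+V\Gamma V^\top)$ for some symmetric $2m\times2m$ matrix $\Gamma$ with $hI\preceq\Gamma\preceq HI$.
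\end{lemma}

\begin{proof}
We use the following fact twice: if $0\preceq Y\preceq WW^\top$, then $Y=WXW^\top$ for some $0\preceq X\preceq I$. Indeed, the range of $Y$ lies in that of $W$, so we can take $X=W^+Y(W^+)^\top$, where $W^+$ is the pseudoinverse.

Put $M_1=M(D)+hVV^\top$, $M_2=M(D)+HVV^\top$ and $E=M_1^{-1}-M_2^{-1}\succeq0$. Let $W$ consist of the first $m$ rows of $E^{1/2}$. Inversion reverses the Loewner order, so Proposition~\ref{prop:schur}(iii) gives
\[
 0\preceq Q^{-1}-S(M_2)^{-1}\preceq S(M_1)^{-1}-S(M_2)^{-1}=WW^\top.
\]
Thus $Q^{-1}=S(M_2)^{-1}+WXW^\top$ with $0\preceq X\preceq I$. The matrix $M_*:=(M_2^{-1}+E^{1/2}XE^{1/2})^{-1}$ therefore satisfies $S(M_*)=Q$ and $M_1\preceq M_*\preceq M_2$. Applying the fact to $0\preceq M_*-M_1\preceq(H-h)VV^\top$, we get $M_*-M_1=(H-h)VX'V^\top$ with $0\preceq X'\preceq I$. Take $\Gamma=hI+(H-h)X'$.
\end{proof}

\begin{lemma}
\label{lem:extra}
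Let $Q$ be $(h,H)$-bracketed at $D$, with $h\ge2m\ell$. Every regular statistic $f$ of degree $\ell$ satisfies
\begin{equation}
 |f(Q)-f(D)|\le C_1\left(\frac Hh\right)^{2m\ell}\Delta_{2mh}f(D,\F),
\end{equation}
where $C_1$ depends only on $m$ and $\ell$.
\end{lemma}

\begin{proof}
Write $q=2m\ell$, $f_0=f(D)$, $\Delta=\Delta_{2mh}f(D,\F)$ and $f^2=P/\Pi$. With $V$ as above and $\Gamma\succeq0$, put $M_\Gamma=M(D)+V\Gamma V^\top$ and $S_\Gamma=S(M_\Gamma)$. Let $\delta(\Gamma)$ be the determinant of the control block of $M_\Gamma$, taken to be $1$ if $d=0$. Define
\[
 \omega(\Gamma):=\delta(\Gamma)^\ell\,\Pi(S_\Gamma),\qquad \Psi(\Gamma):=\omega(\Gamma)\left(f(S_\Gamma)^2-f_0^2\right)=\delta(\Gamma)^\ell\,(P-f_0^2\Pi)(S_\Gamma).
\]
The weight $\omega$ is positive and nondecreasing in the Loewner order, since $S$ and all principal minors are nondecreasing.

We claim that $\Psi$ is a polynomial of degree at most $q$ in the entries of $\Gamma$. Since $V\Gamma V^\top$ has rank at most $2m$, every minor of $M_{t\Gamma}$ has degree at most $2m$ in $t$. Every minor of $M_\Gamma$ thus has total degree at most $2m$ in $\Gamma$. By Schur's determinant formula, each entry of $\delta(\Gamma)S_\Gamma$ is such a minor up to sign. So $\Psi$ is a linear combination of products of $\ell$ minors, which proves the claim.

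Next we choose interpolation nodes. For $1\le a\le b\le2m$, let $c_{ab}=(e_a+e_b)/2$, where the $e_a$ are the coordinate vectors of $\R^{2m}$. The matrices $c_{ab}c_{ab}^\top$ form a basis of the symmetric matrices. Let
\[
 \mathcal L:=\Big\{\sum_{a\le b}n_{ab}\,c_{ab}c_{ab}^\top:\ n_{ab}\in\mathbb Z_{\ge0},\ \sum_{a\le b}n_{ab}\le q\Big\}.
\]
By Newton's forward difference formula, a polynomial of degree at most $q$ that vanishes on $\mathcal L$ is zero. The maximum modulus on $\mathcal L$ is therefore a norm on these polynomials, and it bounds their coefficients up to a constant. So there is $C_0=C_0(m,\ell)\ge1$ such that each such polynomial $\psi$ satisfies
\begin{equation}
\label{eq:interp}
 |\psi(\Gamma)|\le C_0\max\{1,\|\Gamma\|\}^q\max_{\mathcal L}|\psi|\qquad\text{for all symmetric }\Gamma.
\end{equation}

Let $\sigma=\lfloor h/q\rfloor\ge h/(2q)$. Each $Vc_{ab}$ is the midpoint of two feasible points and so is feasible. Hence, for $\Gamma'\in\sigma\mathcal L$, the matrix $M_{\Gamma'}$ is the Gram matrix of $D$ with at most $h$ feasible points added. Also $\Gamma'\preceq hI$, because $|c_{ab}|\le1$. It follows that $|\Psi(\Gamma')|\le\omega(hI)\,\Delta(2|f_0|+\Delta)$. Apply \eqref{eq:interp} to $\psi(\Gamma)=\Psi(\sigma\Gamma)$. On the convex set $\mathcal G=\{hI\preceq\Gamma\preceq HI\}$ we have $\omega(\Gamma)\ge\omega(hI)$, and we obtain
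\begin{equation}
\label{eq:square}
 |f(S_\Gamma)^2-f_0^2|\le\Lambda\Delta(2|f_0|+\Delta)\quad\text{for }\Gamma\in\mathcal G,\qquad \Lambda:=C_0(2qH/h)^q\ge1.
\end{equation}

By Lemma~\ref{lem:lift}, $Q=S_\Gamma$ for some $\Gamma\in\mathcal G$. It remains to remove the squares, and there are two cases.
\begin{enumerate}
\item[(i)] Suppose that $|f_0|\le3\Lambda\Delta$. By \eqref{eq:square}, $|f(Q)|\le|f_0|+\Lambda\Delta$. Hence $|f(Q)-f_0|\le7\Lambda\Delta$.
\item[(ii)] Suppose that $|f_0|>3\Lambda\Delta$. The bound in \eqref{eq:square} is then at most $3\Lambda\Delta|f_0|<f_0^2$. So $f(S_\Gamma)$ does not vanish on $\mathcal G$ and has constant sign there. The point $\Gamma=hI$ corresponds to adding $2mh$ feasible points, so $|f(S_{hI})-f_0|\le\Delta<|f_0|$, and this sign is that of $f_0$. Hence $|f(Q)-f_0|\le|f(Q)^2-f_0^2|/|f_0|\le3\Lambda\Delta$.
\end{enumerate}
The lemma follows with $C_1=7C_0(2q)^q$.
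\end{proof}

For the slope and the correlation there are also bounds with no unspecified constant. For $m=2$, define
\begin{equation}
 U_1:=\|Z(M(D))(1,0)^\top\|_\F,\qquad U_2:=\|Z(M(D))(-\beta(D),1)^\top\|_\F.
\end{equation}
These are the largest absolute residuals over $\F$ in the fitted regressions of $x_1$ on $z$ and of $x_2$ on $(x_1,z)$.

\begin{proposition}
\label{prop:two}
Let $m=2$, let $Q$ be $(h,H)$-bracketed at $D$, and put $K=4H$.
\begin{enumerate}
\item[(I)] $|\beta(Q)-\beta(D)|\le KU_1U_2/S(D)_{11}$.
\item[(II)] If $\F=-\F$ and $f\in\{\beta,r\}$, then $f(Q)=f(D\cup K\cdot\{w\})$ for some $w\in\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (I), put $E=Q-S(D)\succeq0$. Since $Q\le g_K$, we have $\theta^\top E\theta\le K\|Z(M(D))\theta\|_\F^2$ for all $\theta$. For $\theta_1=(1,0)$ and $\theta_2=(-\beta(D),1)$, we have $\theta_1^\top S(D)\theta_2=0$. By Cauchy--Schwarz,
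\[
 Q_{11}|\beta(Q)-\beta(D)|=|\theta_1^\top E\theta_2|\le KU_1U_2.
\]
Since $Q_{11}\ge S(D)_{11}$, this gives (I).

For (II), take $\Gamma$ from Lemma~\ref{lem:lift} and let $M_*=M(D)+V\Gamma V^\top$. Given $\theta$, put $u=Z(M_*)\theta$, $v=V^\top u$ and $c=\Gamma v/\sqrt{v^\top\Gamma v}$, with $c=0$ if $v=0$. Then $cc^\top\preceq\Gamma$ and $cc^\top v=\Gamma v$. In particular $\sum_a|c_a|\le2|c|\le\sqrt K$, so $w_\theta:=Vc/\sqrt K$ lies in the symmetric convex set $\F$. The matrix $M'=M(D)+Kw_\theta w_\theta^\top$ satisfies $M'\preceq M_*$ and $M'u=M_*u$. By Proposition~\ref{prop:schur}, $S'=S(M')$ satisfies
\[
 S'\preceq Q,\qquad S'\theta=Q\theta.
\]
For $\theta=(-\beta(Q),1)$, the first coordinate of this equation gives $\beta(S')=\beta(Q)$. For $r$, rescale the targets so that $Q$ has unit diagonal, and take $\theta=(1,\pm1)$. Then $Q-S'=t(1,\mp1)^\top(1,\mp1)$ for some $0\le t<1$, so $r(S')=(r(Q)\pm t)/(1-t)$. This is at least $r(Q)$ for the upper sign and at most $r(Q)$ for the lower. The intermediate value theorem on the segment between the two points $w_\theta$ completes the proof.
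\end{proof}

We close this section by showing that the sensitivity itself is out of reach. This result is not needed for the algorithm.

\begin{proposition}
\label{prop:hard}
Let $m=2$, and let $k\ge2$ be a constant or any polynomially bounded, efficiently computable function of $d$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\Delta_kr(D,\F)$ within a constant factor for all tractable polytopes $\F$.
\end{proposition}

\begin{proof}
Fix a large integer $\lambda$. Given a polytope $X\subset\R^{d-2}$, put $p=d+2$, $j=\lfloor k/2\rfloor$, $\delta=1/\lceil\lambda\sqrt{3p}\rceil$, and
\[
 \F_0=\{(a,b,a,b,\xi):\ \lambda|b|\le a\le2\lambda,\ \xi\in\conv(X\cup\{0\})\},\qquad \F=\F_0+[-\delta,\delta]^p.
\]
The first two coordinates are the targets. Let $D$ contain $j\delta^{-2}$ copies of $\delta e_i$ for each $i\le p$. Then $M(D)=jI$ and $r(D)=0$. If the added points are the rows of $\sqrt j\,W$, the new Gram matrix is $j(I+W^\top W)$.

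Suppose first that the added points lie in $\F_0$, so that $W=(U\ \ U\ \ \Xi)$ with $U$ having two columns. Put $G=U^\top(I+\Xi\Xi^\top)^{-1}U$. By the Woodbury identity,
\begin{equation}
\label{eq:wood}
 S(I+W^\top W)=I+U^\top(I+UU^\top+\Xi\Xi^\top)^{-1}U=2I-(I+G)^{-1}.
\end{equation}
Let $\rho=\max_X|\xi|$. We consider two cases.
\begin{enumerate}
\item[(i)] Suppose that $\rho\le1$. There are at most $k\le3j$ added points, so $\|\Xi\|^2\le3$. The second column of $U$ is at most $1/\lambda$ times as long as the first, so $G_{22}\le4G_{11}/\lambda^2$. The matrix \eqref{eq:wood} lies between $I$ and $2I$, and its off-diagonal entry has modulus $|G_{12}|/\det(I+G)\le2/\lambda$. Allowing points of $\F$ changes $W$ by at most $\delta\sqrt{3p}\le1/\lambda$ in norm. The map $W\mapsto(I+W^\top W)^{-1}$ is $1$-Lipschitz, by the resolvent identity and the bound $\|W(I+W^\top W)^{-1}\|\le1/2$. So the inverse of \eqref{eq:wood} changes by at most $1/\lambda$, and $\Delta_kr=O(1/\lambda)$ with an absolute constant.
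\item[(ii)] Suppose that $\rho$ is large, and take $\xi\in X$ of norm $\rho$. Add $j$ copies of each of the two points of $\F_0$ with this $\xi$ and $(a,b)\in\{(\lambda,-1),(\lambda+2,1)\}$. We may take these two points as the rows of $W$. As $\rho\to\infty$, the matrix $(I+\Xi\Xi^\top)^{-1}$ tends to the projection onto $(-1,1)$. All entries of $G$ then tend to $2$, and the correlation of \eqref{eq:wood} tends to $2/7$. So $\Delta_kr\ge1/4$ whenever $\rho$ exceeds a constant $\rho_0(\lambda)$.
\end{enumerate}
For $\lambda$ large enough, a constant-factor approximation of $\Delta_kr$ distinguishes $\rho\le1$ from $\rho>\rho_0(\lambda)$. Applying it to polynomially many rescalings $2^iX$ approximates $\rho$ within a constant factor, contrary to Theorem~\ref{thm:brieden}.
\end{proof}

\section{Main algorithm}
\label{sec:algo}

The procedure \textproc{PrivateScatter} (Algorithm~\ref{alg}) scores each candidate matrix by how deeply it lies within the sequence $g_1\le g_2\le\cdots$. It then samples a candidate by the exponential mechanism of McSherry and Talwar \cite{mt}.

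By John's theorem, in the algorithmic form quoted in Section~\ref{sec:prereq}, there is a linear change of the target coordinates after which
\begin{equation}
\label{eq:norm}
 |\theta|\le\nu(\theta)\le R|\theta|,
\end{equation}
where $R$ is an integer that depends only on $m$. This change depends only on $\F$. For a box, it is a rescaling of the targets after centering them by the intercept, if there is one and it is needed. It acts on all scatter matrices by the same congruence, so it preserves the property of being bracketed. We set
\begin{equation}
\label{eq:par}
 \tau:=\left\lceil\frac c\eps\ln\frac N\eta\right\rceil,\qquad L:=8m^2\tau,\qquad T:=R^2(N+2L),
\end{equation}
where $c=c(m,\ell)$ is a sufficiently large constant. In particular, $\tau\ge4m^2\ell$.

\begin{algorithm}[ht]
\caption{Releases the partial scatter matrix of $D$.}
\label{alg}
\begin{algorithmic}[1]
\Procedure{PrivateScatter}{$D,\F,\eps,\eta,N$}
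\State Change the target coordinates so that \eqref{eq:norm} holds, and set $\tau,L,T$ by \eqref{eq:par}
\State $\Theta\gets\{\theta\in\frac1{4mT}\mathbb Z^m:\ \max_a|\theta_a|=1\}$
\State $\mathcal Q\gets\{Q\in\frac1m\mathbb Z^{m\times m}:\ Q=Q^\top,\ 0\preceq Q\preceq TI\}$
\State Compute $M(D)$
\ForAll{$\theta\in\Theta$ and $i\in\{1,\dots,L\}$}
\State Compute a rational $G_i(\theta)$ with $g_{2i}(\theta)\le G_i(\theta)\le g_{2i}(\theta)+1$
\EndFor
\ForAll{$Q\in\mathcal Q$}
\State $\mathcal I\gets\{i\in\{1,\dots,2\tau\}:\ G_i(\theta)\le\theta^\top Q\theta\le G_{L-i}(\theta)\text{ for all }\theta\in\Theta\}$
\State $\score(Q)\gets\max(\mathcal I\cup\{0\})$
\EndFor
\State Draw $\hat S\in\mathcal Q$ with probability proportional to $(1+\eps/2)^{\score(\hat S)}$
\State \Return $\hat S$ in the original coordinates
\EndProcedure
\end{algorithmic}
\end{algorithm}

Every $\theta\in\Theta$ has $|\theta|\ge1$. By \eqref{eq:norm} and Proposition~\ref{prop:ladder}(i), the computed values therefore satisfy
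\begin{equation}
\label{eq:G}
 g_{2i}(\theta)\le G_i(\theta)\le g_{2i+1}(\theta).
\end{equation}
We compute them deterministically and use no other property of them.

\begin{theorem}
\label{thm:priv}
\textproc{PrivateScatter} is $\eps$-private on all datasets, of any size and rank.
\end{theorem}

\begin{proof}
The sets $\Theta$ and $\mathcal Q$ do not depend on the data. Let $D$ and $D'$ be neighbors, with computed values $G$ and $G'$. For $2\le i\le L$, Proposition~\ref{prop:ladder}(iii) and \eqref{eq:G} give
\[
 G'_{i-1}(\theta)\le g_{2i-1}(D';\theta)\le g_{2i}(D;\theta)\le G_i(\theta),
\]
and the same holds with the datasets exchanged. If $Q$ has score $i\ge2$ on $D$, then $G'_{i-1}(\theta)\le\theta^\top Q\theta\le G'_{L-i+1}(\theta)$ on $\Theta$, so its score on $D'$ is at least $i-1$. Thus every score changes by at most $1$, and every output probability changes by a factor of at most $(1+\eps/2)^2\le e^\eps$.
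\end{proof}

\begin{lemma}
\label{lem:sand}
If $D$ has full rank and $|D|\le N$, then $g_\tau\le\hat S\le g_{2L}$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
We work in the coordinates of \eqref{eq:norm}. By Proposition~\ref{prop:ladder}(i), $g_{2L}\le TI$.

We first find a candidate of score $2\tau$. Lemma~\ref{lem:dom} with $J=4\tau+1$ gives a matrix $Q_0$ with $g_J\le Q_0\le g_{2m^2J}$. Round each entry of $Q_0+\frac12I$, symmetrically, to a nearest multiple of $1/m$. The rounding error has operator norm at most $1/2$, so the result $Q$ satisfies $Q_0\preceq Q\preceq Q_0+I$. Since $2m^2J+1\le2(L-2\tau)$, we have
\[
 g_{4\tau+1}\le Q\le g_{2m^2J+1}\le g_{2(L-2\tau)}.
\]
Hence $Q\in\mathcal Q$, and $\score(Q)=2\tau$ by \eqref{eq:G}. It follows that
\[
 \Pr[\score(\hat S)<\tau]\le|\mathcal Q|\,(1+\eps/2)^{-\tau}\le(2mT+1)^{m^2}e^{-\eps\tau/3}.
\]
Because $1/\eps\le N$, we have $\ln(2mT+1)=O(\ln c+\ln(N/\eta))$, with a constant depending only on $m$. Also $\eps\tau\ge c\ln(N/\eta)$. So the probability is at most $\eta$ when $c$ is large enough.

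Suppose now that $\score(\hat S)\ge\tau$. By \eqref{eq:G}, we have $g_{2\tau}(\theta')\le\theta'^\top\hat S\theta'\le g_{2L-1}(\theta')$ for all $\theta'\in\Theta$. Given $\theta$ with $\max_a|\theta_a|=1$, choose $\theta'\in\Theta$ with $|\theta-\theta'|\le\sqrt m/(4mT)$. If $\varphi$ is the square of a seminorm and $\varphi\le TI$, then
\[
 |\varphi(\theta)-\varphi(\theta')|\le T|\theta-\theta'|\,(|\theta|+|\theta'|)\le\tfrac12.
\]
This applies to $g_{2\tau}$, to $g_{2L-1}$ and to the quadratic form of $\hat S$. With Proposition~\ref{prop:ladder}(i), we obtain
\[
 g_\tau(\theta)\le g_{2\tau}(\theta)-1\le\theta^\top\hat S\theta\le g_{2L-1}(\theta)+1\le g_{2L}(\theta).
\]
By homogeneity, $g_\tau\le\hat S\le g_{2L}$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Fix $m$ and $\ell$. There is a constant $C=C(m,\ell)$ with the following property. Let $d$ and the feasible region $\F\subset\R^{m+d}$ be arbitrary, let $D$ be any dataset of full rank with $|D|\le N$, and let $\tau=O(\eps^{-1}\ln(N/\eta))$ be as in \eqref{eq:par}. With probability at least $1-\eta$, the output $\hat S$ of \textproc{PrivateScatter} is positive definite and satisfies all of the following.
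\begin{enumerate}
\item[(I)] For every regular statistic $f$ of degree $\ell$ and every integer $k$ with $4m^2\ell\le k\le\tau$,
\begin{equation}
 |f(\hat S)-f(D)|\le C\left(\frac\tau k\right)^{2m\ell}\Delta_kf(D,\F).
\end{equation}
In particular, the error is at most $C\,\Delta_\tau f(D,\F)$.
\item[(II)] If $m=2$ and $K=512\tau$, then $|\beta(\hat S)-\beta(D)|\le KU_1U_2/S(D)_{11}$.
\item[(III)] If in addition $\F=-\F$, then each of $\beta(\hat S)$ and $r(\hat S)$ is the exact value of that statistic on $D$ with $K$ copies of one feasible point added. Its error is therefore at most its $K$-ary sensitivity, with constant $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:sand}. Let $A$ be given by Lemma~\ref{lem:dom} with $J=2L$, and put $H=2mL=16m^3\tau$. Given $k$, put $h=\lfloor k/(2m)\rfloor$. Then $h\ge2m\ell$, $h\ge k/(4m)$ and $2mh\le k\le\tau$. By Proposition~\ref{prop:ladder}(ii),
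\[
 S(D\cup h\cdot A)\le g_\tau\le\hat S\le g_{2L}\le S(D\cup H\cdot A).
\]
So $\hat S$ is positive definite and $(h,H)$-bracketed at $D$, with $H/h\le64m^4\tau/k$. Lemma~\ref{lem:extra} gives (I). For $m=2$ we have $4H=512\tau$, and Proposition~\ref{prop:two} gives (II) and (III).
\end{proof}

Part (III) passes to any function of $r$, such as the p-value of Student's test with the degrees of freedom held fixed. Part (I) yields instance optimality.

\begin{corollary}
\label{cor:opt}
In the setting of Theorem~\ref{thm:main}, suppose that $\eta\le1/N$ and that $k_0=\lfloor\eps^{-1}\ln(1/(2\eta))\rfloor$ is at least $4m^2\ell$. The second condition follows from the first once $N$ exceeds a constant. With probability at least $1-\eta$,
\begin{equation}
 |f(\hat S)-f(D)|\le C'\,\mathcal E_f(D)
\end{equation}
for all regular statistics $f$ of degree $\ell$ simultaneously, where $C'$ depends only on $m$ and $\ell$.
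\end{corollary}

\begin{proof}
We have $\tau\le4c\,\eps^{-1}\ln(1/\eta)$ and $k_0\ge\frac14\eps^{-1}\ln(1/\eta)$, so $1\le\tau/k_0\le16c$. Apply Theorem~\ref{thm:main}(I) with $k=k_0$, and then Proposition~\ref{prop:lower}.
\end{proof}

\begin{theorem}
\label{thm:time}
For fixed $m$ and $\ell$ and tractable $\F$, \textproc{PrivateScatter} runs in expected time polynomial in $N$, $d$, $\ln(1/\eta)$ and the input length. It reads the data once, to form $M(D)$.
\end{theorem}

\begin{proof}
The parameters $\tau$, $L$ and $T$ are $O(N\ln(N/\eta))$. We have $|\Theta|=O(T^{m-1})$ and $|\mathcal Q|=O(T^{m(m+1)/2})$, and both sets can be listed in polynomial time. Each $G_i(\theta)$ requires minimizing a convex function of $\gamma\in\R^d$ to constant additive accuracy. A minimizer $u=(\theta,\gamma)$ satisfies
\[
 2^{-2s}|u|^2\le\|u\|_\F^2\le g_{2i}(\theta)\le mR^2(|D|+2L),
\]
so it lies in a known ball whose radius has polynomially many bits. The ellipsoid method therefore applies. The scores take $O(\tau|\Theta||\mathcal Q|)$ comparisons. The sampling weights are rationals with polynomially many bits, so the final draw can be made exactly, from fair coins, in expected polynomial time.
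\end{proof}

\section{Examples}
\label{sec:exp}

We have not run numerical experiments. The two calculations below show how Theorem~\ref{thm:main} behaves on data that earlier guarantees handle poorly. In both, $m=2$, $N=\Theta(n)$ and $\eta=1/N$, so $K=O(\eps^{-1}\log n)$.

\subsection{Many controls}

Consider $n=2d$ subjects in $d$ matched pairs. One member of each pair has treatment $x_1=1$ and the other has $x_1=-1$. The outcomes $x_2\in[-1,1]$ are arbitrary, provided the fit is not perfect. The controls are the indicators of the pairs, and $\F$ is the product of $[-1,1]^2$ with the probability simplex.

Every observation has leverage above $1/2$, and removing two observations makes the Gram matrix singular. A test that requires small leverages or a large least eigenvalue therefore rejects these data for every $n$. On the other hand, $x_1$ is orthogonal to the controls, so $S(D)_{11}=n$ and $U_1=1$. The slope and the fitted pair effects lie in $[-1,1]$, so $U_2\le3$. Theorem~\ref{thm:main}(II) bounds the error of the treatment effect by $3K/n=O(\log n/(\eps n))$.

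\subsection{Stable under addition, unstable under removal}

Let $\F=[-1,1]^3$ and let $8$ divide $n$. For each $(a,b,e)\in\{-1,1\}^3$, take $n/8$ copies of
\[
 (x_1,x_2,z)=\left(a,\ \frac{b+e}2,\ \frac{a+b}{2n}\right),
\]
and add the single point $(0,0,1)$. Then
\[
 \sum x_1^2=n,\quad\sum x_1x_2=0,\quad\sum x_1z=\tfrac12,\quad\sum x_2z=\tfrac14,\quad\sum z^2=1+\tfrac1{2n}.
\]
The normal equations give $\beta(D)=-1/(8n+2)$, with coefficient $n/(4n+1)$ on $z$. We find $U_1,U_2\le3/2$ and $S(D)_{11}\ge n-1/4$, so our error is again at most $3K/n$.

Without the last point, $x_2=-x_1/2+nz+e/2$ with $e$ orthogonal to both regressors, so the slope is $-1/2$. The local sensitivity at $D$ is thus bounded below by a constant, and so are the smooth sensitivity and the modulus in the guarantee of the inverse sensitivity mechanism. Our bound is smaller by a factor of order $\eps n/\log n$.

\section{Discussion}
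\label{sec:disc}

Our result is theoretical. The general constant $C$ comes from polynomial extrapolation and is large, the exponent in the running time grows with $m$, and even for $m=2$ the algorithm enumerates on the order of $T^3$ candidates. The score is quasi-concave in $Q$, which may allow a much faster search. When $m$ grows with the dimension, we do not know whether any polynomial-time algorithm has a comparable guarantee.

The optimality statement has three qualifications. First, the factor is constant for $\eta\le1/N$. For larger $\eta$ with $k_0\ge4m^2\ell$, Theorem~\ref{thm:main}(I) loses a power of $\log N$, and we do not know how much of this loss is necessary. Second, although our algorithm also protects replacements, the lower bound uses additions, so the competitors must protect additions as well. Third, the benchmark is relative to the convex region $\F$. A discrete variable must be relaxed to its convex hull, and a loose region increases the sensitivity. Guarantees based on removing points \cite{fdy,lrss} do not depend on a region and are incomparable with ours.

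The main open direction is to go beyond least squares. The padding in \eqref{eq:g} makes sense for any nonnegative convex loss, and the interleaving in Proposition~\ref{prop:ladder}(iii) survives. Lemmas~\ref{lem:dom} and~\ref{lem:extra}, however, rely on the minimized loss being a quadratic form. Analogues for logistic regression would extend our guarantee to the setting of \cite{adt}.

\section{Conclusion}
\label{sec:conc}

At high confidence, the sensitivity of a least-squares statistic to added data determines how accurately it can be released privately, up to a constant factor and on every dataset of full rank. A single polynomial-time algorithm attains this accuracy for the correlations, coefficients and test statistics of a fixed set of variables, with any number of controls, even though the sensitivity itself is NP-hard to approximate.

\begin{thebibliography}{99}

\bibitem{ad} H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

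\bibitem{adt} H. Asi, J. C. Duchi and K. Talwar. On privately estimating a single parameter. arXiv:2503.17252, 2025.

\bibitem{brieden} A. Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete \& Computational Geometry}, 28:201--209, 2002.

\bibitem{issp} G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo and A. Smith. Insufficient statistics perturbation: Stable estimators for private least squares. In \emph{COLT}, 2024.

\bibitem{blms} G. Brown, E. Linder, M. Majid and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

\bibitem{dl} C. Dwork and J. Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{fdy} J. Fang, W. Dong and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In \emph{CCS}, 2022.

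\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{harary} M. Harary. Efficient algorithms for the sensitivities of the Pearson correlation coefficient and its statistical significance to online data. arXiv:2405.14686, 2024.

\bibitem{kakutani} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8:457--459, 1941.

\bibitem{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem{ksl} P. W. Koh, J. Steinhardt and P. Liang. Stronger data poisoning attacks break data sanitization defenses. \emph{Machine Learning}, 2021. arXiv:1811.00741.

\bibitem{lrss} E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. In \emph{STOC}, 2025.

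\bibitem{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{mr} A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. arXiv:2205.14284, 2022.

\bibitem{nrs} K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem{takakura} S. Takakura. Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425, 2026.

\end{thebibliography}

\end{document}
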